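\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\avg}{\operatorname{av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tcom}{t^{\mathrm{com}}}
\newcommand{\tcmp}{t^{\mathrm{cmp}}}

\begin{document}

\title{The Benefit of MAML to Federated Learning in Mobile Edge Networks --- Optimal Adaptation and Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-Agnostic Meta-Learning (MAML) lets each device adapt a shared model with a few local samples, and is believed to shorten Federated Learning (FL) in mobile edge networks. We determine by how much. For smooth convex losses of arbitrary heterogeneity, we find the minimax loss after adaptation, up to universal constants, as a function of the number of rounds, the training and adaptation sample sizes, and the unequal decoding probabilities of the uplinks. The converse covers every training protocol and every adaptation rule. With sufficiently large training batches, FL needs $\Theta(\epsilon^{-2})$ decoded uploads to come within $\epsilon$ of the best global model. A single adaptation sample lowers this to $\Theta(\epsilon^{-3/2})$, and $\Theta(1/\epsilon)$ samples lower it to $\Theta(\epsilon^{-1})$. Over unequal links the optimum is a water-filling formula, attained by letting poorly connected devices adapt more. For equal links we then obtain the optimal batch size and the speed-up in learning time under a per-round energy budget. For non-convex losses satisfying the Polyak--\L{}ojasiewicz condition, one adaptation step can reduce the number of uploads exponentially.
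\end{abstract}

\begin{IEEEkeywords}
Federated learning, model-agnostic meta-learning, minimax rates, learning time, mobile edge networks
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}

\IEEEPARstart{M}{obile} user equipments (UEs) collect much of the data on which learning models depend. Federated Learning (FL)~\cite{mcmahan} uses these data where they are: a base station (BS) broadcasts a model, and scheduled UEs return updates. Each upload costs time and energy, and it may fail to be decoded. Since the data are heterogeneous, the few UEs heard in one round also give a noisy picture of the population. Larger local batches do not remove this noise.

Model-Agnostic Meta-Learning (MAML)~\cite{finn} treats the shared model as a starting point, which each UE adapts with a few samples before using it~\cite{fallah,jiang}. You \textit{et al.}~\cite{you} asked how much this accelerates FL over a wireless network, and how the number of rounds, the sampled data size and the transmit power should be chosen to gain the most. As is common in wireless FL~\cite{chen}, they derived their algorithm, AutoFL, from a convergence upper bound, and they observed a speed-up in experiments. Their bound concerns stationarity of the MAML objective. It does not compare the resulting loss with that of FL, and without a converse it can neither certify a speed-up nor limit it.

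Other work answers neighbouring questions. Round complexity without adaptation is studied in~\cite{arjevanishamir,intermittent,evenmore}. Personalization through Moreau envelopes is analysed in~\cite{dinh}, and optimal methods for the related penalized objective are given in~\cite{hanzely}. These results measure progress on the modified objective and have no sample budget at deployment. Asymptotic risks in linear models are compared in~\cite{cheng}. Closest to this paper is convex meta-learning~\cite{denevi19,khodak,denevi20}. For Lipschitz losses and $U$ tasks arriving one at a time, with $N$ samples each, it provides upper bounds of the type $(V+R/\sqrt U)/\sqrt N$, where $R$ bounds the shared model and $V$ the spread of the tasks. This corresponds to one of the regimes found below. To our knowledge, no matching bounds were known that account jointly for rounds, smoothness, few-shot adaptation and unequal links.

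We give FL and MAML-based FL the same target: the models that the UEs finally use must be, on average, within $\epsilon$ of the best global model. Heterogeneity then acts in two opposite directions. It adds noise to training, but it also increases the loss reduction that adaptation delivers. Both effects are governed by the squared local gradients, and a suitable adaptation rate makes the second cancel the first. We show that the error left after this cancellation is unavoidable.

Our contributions are the following.
\begin{itemize}
\item We determine the minimax error of MAML-based FL for smooth convex losses, up to universal constants and for arbitrary decoding probabilities (Theorem~\ref{thm:1}). The converse allows randomization, Hessians, messages of any length and arbitrary adaptation rules.
\item We show that adaptation changes the exponent of convergence. One noisy sample reduces the required uploads from $\epsilon^{-2}$ to $\epsilon^{-3/2}$. Corollary~\ref{cor:1} gives the whole trade-off in the adaptation sample size.
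\item We give an optimal algorithm, LinkFL, whose adaptation rates depend on link quality. For equal links we solve the learning time problem under an energy budget and compute the speed-up over the best FL protocol (Corollaries~\ref{cor:2} and~\ref{cor:3}).
\item For non-convex losses under the Polyak--\L{}ojasiewicz (PL) condition, we prove a reduction from $\Omega(1/\epsilon)$ to $O(\log(1/\epsilon))$ uploads (Theorem~\ref{thm:3}).
\end{itemize}

The upper bound builds on accelerated stochastic approximation~\cite{lan,xiao,evenmore} and inexact oracles~\cite{devolder}. The converse uses the rotated chains with flat regions of~\cite{ws16} and the rarely informative samples of~\cite{arjevani}. New instances are needed, because the usual two-UE chain~\cite{arjevanishamir} becomes easy once UEs may adapt: a UE recognizes its type and takes a model prepared for that type.

Section~\ref{sec:2} states the model and Section~\ref{sec:3} the main theorem. Section~\ref{sec:4} derives the resource allocation and the algorithm, Section~\ref{sec:5} compares them with FL, and Section~\ref{sec:6} concludes. The longer proofs are in the Appendix.

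\section{System Model and Problem Formulation}\label{sec:2}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$.

\subsection{Machine Learning Model}

The UEs form finitely many link classes, for example rings around the BS. Class $c$ is a fraction $\pi_c>0$ of the population and is described by an unknown, finitely supported distribution $P_c$ over UEs. UE $i$ has the loss $f_i(w)=\E_x l_i(w;x)$ on $\mathbb R^m$, where $x$ is a local data sample. The global loss is
\[
f(w)=\sum_c\pi_c\,\E_{i\sim P_c}f_i(w).
\]
A UE \emph{processes a sample} by choosing a point $w$, drawing a fresh $x$, and observing $l_i(\cdot;x)$ in an infinitesimal neighbourhood of $w$. This reveals the value, the gradient and any higher derivatives. Our algorithms use only the gradient.

After training, the BS broadcasts a final message. A new UE $i$ is drawn from the population. It processes at most $N$ samples, one after another, and outputs its model $\theta_i$. Conventional FL is the case $N=0$. One-step MAML is the rule
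\begin{equation}\label{eq:maml}
\theta_i=w-\alpha\tilde\nabla f_i(w),
\end{equation}
where $\tilde\nabla f_i(w)$ is the mean of $N$ sample gradients.

\subsection{Communication and Computation Model}

Training has $K\ge1$ synchronous rounds with $s$ uplink slots each. A round starts with a broadcast. Every scheduled UE then processes at most $d$ samples, one after another, and sends one message. Independently in each slot, a message from class $c$ is scheduled and decoded with probability $q_c>0$, where $\sum_cq_c\le1$. Otherwise the slot delivers nothing. The sender is a fresh draw from $P_c$, as in a large population where UEs do not return. Its class is known. Put
\[
U_c=sKq_c,\qquad \bar s=s\sum_cq_c,\qquad H=\min\{K,\lceil\bar s\rceil\}.
\]
Thus $U_c$ is the expected number of decoded uploads from class $c$. The success probabilities used in~\cite{you} sum to at most one, which corresponds to $s=H=1$.

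The transmit power $p_c$ determines $q_c$ and the upload time $\tcom_c$. We need no particular formula for either. Processing a sample takes time $\tcmp$ and energy $e^{\mathrm{cmp}}$.

\subsection{Problem Formulation}

For $R>0$ and $V\ge0$, let $f_V^*$ be the smallest population average of $f_i(u_i)$ over all models with $\|u_i-u^\circ\|\le V$ for a common centre $\|u^\circ\|\le R$. Then $f_0^*=\min_{\|u\|\le R}f(u)$ is the loss of the best global model. A positive $V$ gives a stronger, personalized benchmark.

\begin{defn}
A \emph{scheme} is any randomized choice of queries, messages and adaptation rule. It may depend on $m$ and on all numerical parameters. Its error is $\E f_i(\theta_i)-f_V^*$. The \emph{minimax error} $\Err^*$ is the supremum over $m$ of the best worst-case error of a scheme under Assumptions~\ref{as:1} and~\ref{as:2} below.
\end{defn}

With this measure of accuracy, the learning time problem of~\cite{you} becomes
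\begin{align}
\min_{K,d,\mathbf p}\quad&K\big(d\,\tcmp+\max_c\tcom_c\big)\tag{P}\label{eq:P}\\
\text{s.t.}\quad&\Err^*\le\epsilon,\qquad d\ge\max\{N,1\},\notag\\
&d\,e^{\mathrm{cmp}}+p_c\tcom_c\le E_{\max},\qquad p_c\le P_{\max}.\notag
\end{align}
Adaptation takes no longer than one round, so its time is omitted.

\section{Convergence Analysis of MAML-based FL}\label{sec:3}

\subsection{Preliminaries}

\begin{assum}\label{as:1}
Every $f_i$ is convex and $L$-smooth.
\end{assum}
\begin{assum}\label{as:2}
Sample gradients are unbiased, and $\E\|\nabla l_i(w;x)-\nabla f_i(w)\|^2\le\sigma^2$ for all $i$ and $w$, where $\sigma>0$.
\end{assum}

No similarity between UEs is assumed. We use a local routine $\texttt{Prox}(w,\alpha,n)$, a form of accelerated dual averaging~\cite{xiao}. Let $b_t=t/(4L)$, $B_t=\sum_{j\le t}b_j$ and $\theta_0=v_0=w$. For $t=1,\dots,n$, take a sample gradient $g_t$ at $y_t=(B_{t-1}\theta_{t-1}+b_tv_{t-1})/B_t$, and set
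\[
v_t=w-\frac{\sum_{j\le t}b_jg_j}{1+B_t/\alpha},\qquad
\theta_t=\frac{B_{t-1}\theta_{t-1}+b_tv_t}{B_t}.
\]
The routine returns $\theta=\theta_n$ and $g=\sum_tb_tg_t/B_n$.

\begin{lem}\label{lem:1}
Let $\alpha\ge1/L$ and $\nu=8L\alpha/n^2$. There is an affine function $\ell\le f_i$ with slope $\E g$ such that
\[
\E\Big[f_i(\theta)+\frac{\|\theta-w\|^2}{2\alpha}\Big]
\le\ell(w)-\frac{\alpha\,\E\|g\|^2}{2(1+\nu)}+\frac{8\alpha\sigma^2}{n}.
\]
\end{lem}

Each UE has an adaptation rate
\[
0<\alpha\le\alpha_{\max}:=\max\{1,N^2/1600\}/L.
\]
The rate determines its upload, its adaptation rule and a surrogate loss $\Phi_i$.
\begin{itemize}
\item \emph{One-step mode}, $\alpha\le1/L$. The UE uploads the mean of $d$ sample gradients and adapts by~\eqref{eq:maml}. Here $\Phi_i=f_i$.
\item \emph{Multi-step mode}, $\alpha>1/L$. The UE uploads the vector $g$ of $\texttt{Prox}(w,\alpha,d)$ and adapts to the point $\theta$ of $\texttt{Prox}(w,4\alpha,N)$. Here $\Phi_i=f_i^\alpha$, where $f_i^\alpha(w)=\min_v\{f_i(v)+\|v-w\|^2/(2\alpha)\}$ is the Moreau envelope.
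\end{itemize}
In both modes $\Phi_i\le f_i$, and $\Phi_i$ is convex and $\min\{L,1/\alpha\}$-smooth. The cost of adapting with noisy samples is the convex increasing function
\[
\chi(\alpha)=\frac{\sigma^2}{N}\cdot\frac{L\alpha^2}{1+L\alpha}.
\]

\begin{lem}\label{lem:2}
In both modes, adaptation from any $w$ gives
\[
\E f_i(\theta_i)\le\Phi_i(w)-\tfrac\alpha4\|\nabla\Phi_i(w)\|^2+64\chi(\alpha).
\]
\end{lem}

\subsection{Analysis of Convergence Bound}

For $r\ge0$ define
\begin{align*}
\psi(r)&=\frac{Lr^2}{N^2}+\min\Big\{\frac{\sigma r}{\sqrt N},\ Lr^2\Big\},\\
\varphi(r)&=\frac{Lr^2}{N^2}+\min\Big\{\frac{\sigma r}{\sqrt N},\ \Big(\frac{L\sigma^2r^4}{N}\Big)^{1/3}\Big\}.
\end{align*}
The network enters through the water-filling problem
\begin{equation}\label{eq:Psi}
\Psi=\max_{\substack{0\le r_c\le R\\ \sum_cU_cr_c^2\le R^2}}\ \sum_c\pi_c\Big[\varphi(r_c)+\frac{\sigma r_c}{\sqrt d}\Big],
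\end{equation}
which is concave in the variables $r_c^2$.

\begin{thm}\label{thm:1}
Let $1\le N\le d$ and $\sigma\le LR\sqrt N$. Then
\begin{equation}\label{eq:main}
\Err^*\gtrsim\varphi(V)+\psi(R/K)+\Psi .
\end{equation}
If in addition $d\ge NH$ or $N\le40$, then Algorithm~\ref{alg:1} attains this bound, so that
\[
\Err^*\asymp\varphi(V)+\psi(R/K)+\Psi .
\]
\end{thm}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The additional condition holds automatically when $s=1$.

\subsection{Discussions}

Each term of~\eqref{eq:main} is the cost of a distance that training leaves for the UE to cover. Personalization leaves $V$, and a limited number of rounds leaves $R/K$. A limited number of uploads leaves $r_c$ for class $c$, and the worst case assigns the larger distances to the classes that are rarely heard.

\begin{cor}\label{cor:1}
Take one class, $V=0$, $N\ge1$, $d\ge N\lceil\bar s\rceil$ and $\sigma\le LR\sqrt N$. There is a universal $c_0>0$ such that, for $\epsilon\le c_0LR^2/N^2$, the least number of rounds with $\Err^*\le\epsilon$ satisfies
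\[
K^*\asymp\frac1N\sqrt{\frac{LR^2}{\epsilon}}+\min\Big\{\sqrt{\frac{LR^2}{\epsilon}},\frac{\sigma R}{\epsilon\sqrt N}\Big\}+\frac{U^*}{\bar s},
\]
where
\[
U^*=\frac{LR^2}{N^2\epsilon}+\min\Big\{\frac{\sigma^2R^2}{N\epsilon^2},\frac{\sigma R^2\sqrt L}{\sqrt N\epsilon^{3/2}}\Big\}+\frac{\sigma^2R^2}{d\epsilon^2}.
\]
\end{cor}
\begin{IEEEproof}
The maximizer in~\eqref{eq:Psi} is $r=R/\sqrt{\max\{1,\bar sK\}}$. For small $c_0$, the bound~\eqref{eq:main} rules out $r=R$. It remains to solve each term of~\eqref{eq:main} for $K$.
\end{IEEEproof}

\begin{rem}
The converse applies to Per-FedAvg~\cite{fallah} and AutoFL~\cite{you} when they run in this model, whereas Algorithm~\ref{alg:1} uses no Hessians. In the worst case, differentiating through the adaptation step therefore gains at most a constant factor.
\end{rem}

\section{Link-Aware Federated Learning (LinkFL)}\label{sec:4}

\subsection{Problem Decoupling}

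By Theorem~\ref{thm:1}, the powers affect the accuracy only through the numbers $U_c$, and the training sample size only through $\sigma r_c/\sqrt d$. We can therefore solve~\eqref{eq:P} for $K$, then for $d$, and finally for the power.

\subsection{Problem Solution}

\subsubsection{Communication Rounds and Data Sample Size}
Consider one class, $s=1$ and $V=0$. For a power $p$, let $d_{\max}=\lfloor(E_{\max}-p\tcom)/e^{\mathrm{cmp}}\rfloor$, and suppose that $d_{\max}\ge N$. Define the critical sample size
\[
d_\epsilon=\sigma\sqrt{N/(L\epsilon)}.
\]

\begin{cor}\label{cor:2}
Let $N\ge1$ and $\sigma\le LR\sqrt N$, and let $\epsilon$ be sufficiently small in terms of $L,R,\sigma,N$. At power $p$, problem~\eqref{eq:P} is solved within a universal factor by
\[
d^*=\min\{d_{\max},\lceil d_\epsilon\rceil\},\qquad K^*\asymp\frac{\sigma^2R^2}{q\,d^*\epsilon^2}.
\]
The optimal learning time is
\begin{equation}\label{eq:time}
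T^*\asymp\frac{\sigma^2R^2}{q\epsilon^2}\Big(\tcmp+\frac{\tcom}{d_{\max}}+\frac{\tcom}{d_\epsilon}\Big).
\end{equation}
\end{cor}
\begin{IEEEproof}
For small $\epsilon$ we have $d_\epsilon\ge N$, and Corollary~\ref{cor:1} reduces to $K^*\asymp\sigma^2R^2(1/d+1/d_\epsilon)/(q\epsilon^2)$. For every feasible $d$, the product $(d\tcmp+\tcom)(1/d+1/d_\epsilon)$ is at least the bracket in~\eqref{eq:time}. At $d=d^*$ it is at most three times that bracket.
\end{IEEEproof}

\subsubsection{Transmit Power}
For equal links, a one-dimensional minimization of~\eqref{eq:time} over $p$ completes the solution. For unequal links, powers are compared through $\Psi$. For example, when the caps $r_c\le R$ are inactive, H\"older's inequality shows that the cube-root term of $\varphi$ has the maximum
\[
\Big(\frac{L\sigma^2R^4}{N}\sum_c\frac{\pi_c^3}{U_c^2}\Big)^{1/3}.
\]
Where this term dominates and scheduling is uniform, the relevant measure of the network is the mean inverse \emph{square} of the decoding probability.

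\subsection{LinkFL Implementation}

Algorithm~\ref{alg:1} uses a set $\cT$ of trained classes, rates $\alpha_c$ and a BS step size $\beta$. With $\Lambda=\beta KH$, they must satisfy
\begin{equation}\label{eq:cond}
\tau_c:=\frac{\Lambda\pi_c}{U_c}\le\frac{\alpha_c}{200}\quad(c\in\cT),\qquad 8\beta\bar L\le1,
\end{equation}
where $\bar L=\sum_{c\in\cT}\pi_c\min\{L,1/\alpha_c\}$. The first condition is the design rule: the adaptation rate of a class must grow in inverse proportion to how often its UEs are heard. The parameters are chosen in Part~B of the Appendix. They do not depend on the heterogeneity.

\begin{algorithm}[t]
\caption{LinkFL}\label{alg:1}
$z:=0$, $\beta_k:=\beta k$, $A_k:=\beta k(k+1)/2$\;
\For{each of $\lfloor K/H\rfloor$ epochs}{
$x:=z$\;
\For{$k=1$ \KwTo $H$}{
The BS broadcasts $y:=(A_{k-1}x+\beta_kz)/A_k$\;
Each scheduled UE $i$ of a class $c\in\cT$ sends its upload $g_i$ at $y$, using the rate $\alpha_c$\;
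$G:=\sum_{\text{decoded }i}\frac{\pi_{c(i)}}{sq_{c(i)}}g_i$\;
$z:=$ projection of $z-\beta_kG$ on $\{\|z\|\le R\}$\;
$x:=(A_{k-1}x+\beta_kz)/A_k$\;
}}
The BS broadcasts the mean $w$ of the last points $x$ of the epochs\;
A UE of class $c$ adapts from $w$ with the rate $\alpha_c$\;
\end{algorithm}

\section{Performance Evaluation}\label{sec:5}

The comparisons in this section are analytical. The baseline is the best scheme without adaptation.

\subsection{Learning Time Comparisons}

Without adaptation the error grows with the heterogeneity, which must therefore be bounded. For one class and $V=0$, let $\Err_0^*$ be the minimax error with $N=0$ over instances satisfying $\E_i\|\nabla f_i(w^*)\|^2\le\gamma^2$ at the best global model $w^*$. The following rate is essentially known~\cite{lan,evenmore}. We verify it in the present model.

\begin{thm}\label{thm:2}
Let $U=\bar sK$, $LR/\sqrt U\le\gamma\le LR$ and $\sigma\le LR$. Then
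\[
\Err_0^*\asymp\frac{LR^2}{K^2}+\Big(\gamma+\frac\sigma{\sqrt d}\Big)\frac R{\sqrt U}.
\]
\end{thm}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{cor}\label{cor:3}
In the setting of Corollary~\ref{cor:2}, let $0<\gamma,\sigma\le LR$ and $\tcmp\le\tcom$. Let $T_0^*$ be the optimal learning time of FL at the same power. For sufficiently small $\epsilon$,
\[
\frac{T_0^*}{T^*}\asymp1+\frac{\gamma^2}{\sigma^2}\min\Big\{\frac{\tcom}{\tcmp},\ d_{\max},\ d_\epsilon\Big\}.
\]
\end{cor}
\begin{IEEEproof}
By Theorem~\ref{thm:2}, FL needs $\asymp R^2(\gamma^2+\sigma^2/d)/(q\epsilon^2)$ rounds. Optimizing as before, now at $d=\min\{d_{\max},\lceil\sigma^2/\gamma^2\rceil\}$, gives~\eqref{eq:time} with $\gamma^2/\sigma^2$ in place of $1/d_\epsilon$. Divide, and use $1/d_\epsilon\le\gamma^2/\sigma^2$ for small $\epsilon$.
\end{IEEEproof}

This answers the question of~\cite{you} for convex losses. MAML gains more than a constant factor exactly when the heterogeneity dominates the noise of the largest batch worth processing. That batch is limited by the upload time, the energy budget and the adaptation sample size.

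\subsection{Convergence Performance Comparisons}

The cancellation does not need convexity.

\begin{thm}\label{thm:3}
Take one class and $N\ge1$. Let the $f_i$ be $L$-smooth, possibly non-convex, and satisfy Assumption~\ref{as:2}. Suppose that $\|\nabla f\|^2\ge2\mu(f-\inf f)$ with $\kappa=L/\mu\ge1$, and that $f(0)-\inf f\le\Delta$. For $\epsilon\le\Delta/8$, put $\alpha=\min\{1/L,\sqrt{N\epsilon/(2L\sigma^2)}\}$ and let $d\ge2\alpha\sigma^2/\epsilon$. Then
\[
K\lesssim\Big[\kappa+\frac{\kappa^2}{\bar s}\Big(1+\frac{\sigma}{\sqrt{LN\epsilon}}\Big)\Big]\log\frac\Delta\epsilon
\]
rounds, followed by the step~\eqref{eq:maml}, give $\E f_i(\theta_i)\le\inf f+\epsilon$.

Conversely, for every $d$, every scheme needs $\bar sK\ge\sigma/(68\sqrt{LN\epsilon})$. Without adaptation, and with heterogeneity $\gamma$, every scheme needs $\bar sK\ge\gamma^2/(96L\epsilon)$. Each bound holds whenever its right side is at least one.
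\end{thm}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Table~\ref{tab:1} collects the resulting exponents.

\begin{table}[t]
\centering
\caption{Decoded Uploads for Error $\epsilon$ ($s=1$, Large $d$)}\label{tab:1}
\begin{tabular}{l|c|c}
\hline
Adaptation samples & Convex & PL\\\hline
$N=0$ (FL) & $\Theta(\epsilon^{-2})$ & $\Omega(\epsilon^{-1})$\\
$N=1$ & $\Theta(\epsilon^{-3/2})$ & $\epsilon^{-1/2}$, up to $\log(1/\epsilon)$\\
$N=\Theta(1/\epsilon)$ & $\Theta(\epsilon^{-1})$ & $O(\log(1/\epsilon))$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:6}

We have determined the minimax benefit of local adaptation to FL over unreliable uplinks for smooth convex losses. Adaptation removes the dependence on heterogeneity, and one sample suffices to change the exponent of the number of uploads. The results are worst-case over the dimension and concern large populations. They measure loss, so they do not address the stationarity criterion of~\cite{you} for general non-convex losses. When several UEs are decoded per round, the range $40<N\le d<NH$ remains open.

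\section*{Appendix}

We repeatedly use the fact that a nonnegative $M$-smooth function $g$ satisfies
\begin{equation}\label{eq:self}
\|\nabla g(x)\|^2\le2Mg(x).
\end{equation}
We also use three standard properties of Moreau envelopes. They preserve pointwise order, and $(f^\alpha)^\alpha=f^{2\alpha}$. An affine function $\ell$ with slope $g$ has $\ell^\alpha=\ell-\alpha\|g\|^2/2$.

\subsection*{A. Proofs of Lemmas~\ref{lem:1} and~\ref{lem:2}}

For Lemma~\ref{lem:1}, let $r(v)=\|v-w\|^2/(2\alpha)$ and $\hat\ell_t(v)=f_i(y_t)+\ip{g_t}{v-y_t}$. The quadratic
\[
Q_t(v)=\tfrac12\|v-w\|^2+\sum_{j\le t}b_j\big(\hat\ell_j(v)+r(v)\big)
\]
has minimizer $v_t$ and Hessian $\kappa_tI$, where $\kappa_t=1+B_t/\alpha$. With $\delta_t=v_t-v_{t-1}$,
\[
Q_t(v_t)=Q_{t-1}(v_{t-1})+\tfrac{\kappa_{t-1}}2\|\delta_t\|^2+b_t(\hat\ell_t+r)(v_t).
\]
Put $\xi_t=g_t-\nabla f_i(y_t)$. We have $\theta_t-y_t=b_t\delta_t/B_t$ and $Lb_t^2/B_t\le1/2$. Smoothness at $y_t$ and convexity of $f_i$ and $r$ give
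\begin{align*}
B_t(f_i+r)(\theta_t)\le{}&B_{t-1}(f_i+r)(\theta_{t-1})+b_t(\hat\ell_t+r)(v_t)\\
&-b_t\ip{\xi_t}{v_t-y_t}+\tfrac14\|\delta_t\|^2 .
\end{align*}
Hence $D_t=B_t(f_i+r)(\theta_t)-Q_t(v_t)$ satisfies $D_0=0$ and, by Young's inequality,
\[
D_t\le D_{t-1}-b_t\ip{\xi_t}{v_{t-1}-y_t}+b_t^2\|\xi_t\|^2/\kappa_{t-1}.
\]
The middle term has mean zero. For $t\ge2$ we have $b_t^2/\kappa_{t-1}\le\alpha b_t^2/B_{t-1}\le\alpha/L$. The same bound holds for $t=1$, since $\alpha\ge1/L$. Thus $\E D_n/B_n\le8\alpha\sigma^2/n$. With $\hat\ell=\sum_tb_t\hat\ell_t/B_n$,
\[
\frac{Q_n(v_n)}{B_n}=\hat\ell(w)-\frac{\alpha\|g\|^2}{2(1+\alpha/B_n)}.
\]
Finally, $\alpha/B_n\le\nu$, and $\ell=\E\hat\ell\le f_i$ by unbiasedness and convexity. This proves Lemma~\ref{lem:1}.

For Lemma~\ref{lem:2} in one-step mode, smoothness gives
\begin{equation}\label{eq:onestep}
\E f_i(\theta_i)\le f_i(w)-\frac\alpha2\|\nabla f_i(w)\|^2+\frac{L\alpha^2\sigma^2}{2N},
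\end{equation}
and the last term is at most $\chi(\alpha)$. In multi-step mode, apply Lemma~\ref{lem:1} with the parameter $4\alpha$, for which $\nu\le1$. Since $\alpha\sigma^2/N\le2\chi(\alpha)$,
\begin{align*}
\E f_i(\theta_i)&\le\ell(w)-\alpha\|\E g\|^2+64\chi(\alpha)\\
&\le f_i^{2\alpha}(w)+64\chi(\alpha).
\end{align*}
The function $\Phi_i$ is $1/\alpha$-smooth, so $f_i^{2\alpha}=\Phi_i^\alpha\le\Phi_i-\alpha\|\nabla\Phi_i\|^2/4$.\hfill$\blacksquare$

\subsection*{B. Proof of the Upper Bound in Theorem~\ref{thm:1}}

Assume~\eqref{eq:cond}. Write $\avg[X_i]=\sum_{c\in\cT}\pi_c\E_{i\sim P_c}X_i$, and drop the class index from $\alpha$ and $\tau$. Let $u$ minimize $\Phi=\avg[\Phi_i]$ over the ball of radius $R$, and put
\[
S=\avg\big[\alpha\|\nabla\Phi_i(u)\|^2\big].
\]
This quantity can be arbitrarily large. It will cancel in Step~3.

\textit{Step 1: one upload.} Let $g_i$ be the upload at $y$ and $\bar g_i$ its mean. We claim that there is an affine $\ell_i\le\Phi_i$ with slope $\bar g_i$ whose gap $e_i=\Phi_i(y)-\ell_i(y)$ satisfies
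\begin{equation}\label{eq:upload}
\tau\,\E\|g_i\|^2+2He_i\le\tfrac{\alpha}{50}\|\bar g_i\|^2+n_i .
\end{equation}
Here $n_i=\tau\sigma^2/d$ in one-step mode, and $n_i=34\chi(\alpha)$ in multi-step mode.

In one-step mode take the tangent at $y$, so that $e_i=0$. Multi-step mode occurs only if $N>40$. Then $d\ge NH$, and $\nu=8L\alpha/d^2\le1/(200H^2)$. Take $\ell_i=\ell-\alpha\|\bar g_i\|^2/2$ with $\ell$ from Lemma~\ref{lem:1}. The left side of that lemma is at least $\Phi_i(y)$, so
\[
0\le e_i\le\tfrac\alpha2\|\bar g_i\|^2-\tfrac\alpha2(1-\nu)\E\|g_i\|^2+8\alpha\sigma^2/d .
\]
It follows that
\begin{align*}
\E\|g_i\|^2&\le2\|\bar g_i\|^2+32\sigma^2/d,\\
e_i&\le\tfrac{\nu\alpha}2\|\bar g_i\|^2+8\alpha\sigma^2/d.
\end{align*}
The left side of~\eqref{eq:upload} is therefore at most $\alpha\|\bar g_i\|^2/50+17\alpha\sigma^2/N$, which proves the claim.

\textit{Step 2: training.} Consider round $k$ of an epoch, conditioned on the past. Denote the updated points by $x^+$ and $z^+$. Let $\ell=\avg[\ell_i]\le\Phi$ and $e=\avg[e_i]$. The slope of $\ell$ is $\E G$. The slots are independent and $\beta_k\le\beta H$, so
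\[
\beta_k\,\E\|G-\E G\|^2\le\avg\big[\tau\,\E\|g_i\|^2\big].
\]
Smoothness and~\eqref{eq:self}, applied to $\Phi-\ell$ at $y$, give $\Phi(x^+)\le\ell(x^+)+2e+\bar L\|x^+-y\|^2$. Since $\bar L\beta_k^2/A_k\le1/4$,
\[
A_k\Phi(x^+)\le A_{k-1}\Phi(x)+\beta_k\ell(z^+)+2A_ke+\tfrac14\|z^+-z\|^2 .
\]
The projection satisfies
\[
2\beta_k\ip G{z^+-u}\le\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2 .
\]
By Young's inequality,
\[
\E\,\beta_k\ip{\E G-G}{z^+-u}\le\beta_k^2\E\|G-\E G\|^2+\tfrac14\E\|z^+-z\|^2 .
\]
Let $W=A_{k-1}(\Phi(x)-\Phi(u))+\frac12\|z-u\|^2$, and let $W^+$ be its value after the round, with weight $A_k$. Combining these inequalities with $A_k\le H\beta_k$ yields
\[
\E W^+-W\le\beta_k\avg\big[\tau\E\|g_i\|^2+2He_i-(\Phi_i-\ell_i)(u)\big].
\]
By~\eqref{eq:self}, $(\Phi_i-\ell_i)(u)\ge\frac\alpha2\|\nabla\Phi_i(u)-\bar g_i\|^2$. Also $\|\bar g_i\|^2\le2\|\nabla\Phi_i(u)\|^2+2\|\nabla\Phi_i(u)-\bar g_i\|^2$. With~\eqref{eq:upload}, this gives
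\[
\E W^+-W\le\beta_k\big(S/25+\avg[n_i]\big).
\]
Sum over all rounds. The distance terms telescope across epochs, and the total weight is $\lfloor K/H\rfloor A_H\ge\Lambda/4$. By convexity,
\begin{equation}\label{eq:train}
\E\Phi(w)-\Phi(u)\le\frac{2R^2}\Lambda+\frac S{25}+\avg[n_i].
\end{equation}

\textit{Step 3: adaptation.} For every $v$ in the ball, \eqref{eq:self} and the optimality of $u$ give
\begin{equation}\label{eq:breg}
\avg\big[\tfrac\alpha2\|\nabla\Phi_i(v)-\nabla\Phi_i(u)\|^2\big]\le\Phi(v)-\Phi(u).
\end{equation}
The output $w$ lies in the ball, so
\[
\avg\big[\tfrac\alpha4\|\nabla\Phi_i(w)\|^2\big]\ge\tfrac18S-\tfrac12\big(\Phi(w)-\Phi(u)\big).
\]
Insert this in Lemma~\ref{lem:2} and apply~\eqref{eq:train}. Since $\frac18-\frac3{50}\ge\frac1{16}$,
\[
\E\avg[f_i(\theta_i)]\le\Phi(u)-\frac S{16}+\frac{3R^2}\Lambda+\avg[2n_i+64\chi(\alpha)].
\]
Let $u^\circ$ and $u_i$ attain $f_V^*$. By convexity and Young's inequality,
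\begin{align*}
\Phi_i(u^\circ)&\le f_i(u_i)+V\|\nabla\Phi_i(u^\circ)\|\\
&\le f_i(u_i)+\tfrac\alpha{16}\|\nabla\Phi_i(u)\|^2+5V^2/\alpha\\
&\quad+\tfrac\alpha2\|\nabla\Phi_i(u^\circ)-\nabla\Phi_i(u)\|^2 .
\end{align*}
Averaging and using~\eqref{eq:breg} at $v=u^\circ$ shows that
\[
\Phi(u)-S/16\le\avg[f_i(u_i)+5V^2/\alpha].
\]
For a class outside $\cT$, Lemma~\ref{lem:2} and convexity give $\E f_i(\theta_i)\le f_i(u_i)+(2R+V)^2/\alpha+64\chi(\alpha)$. The total error is thus at most a universal constant times
\begin{equation}\label{eq:total}
\begin{split}
&\frac{R^2}\Lambda+\sum_c\pi_c\Big[\frac{V^2}{\alpha_c}+\chi(\alpha_c)\Big]\\
&\qquad+\sum_{c\in\cT}\frac{\pi_c\tau_c\sigma^2}d+\sum_{c\notin\cT}\frac{\pi_cR^2}{\alpha_c}.
\end{split}
\end{equation}

\textit{Step 4: the parameters.} Let $r>0$, $E\ge\varphi(r)$ and $a=\min\{\alpha_{\max},r^2/E\}$. Since $\chi(a)\le\min\{a,La^2\}\sigma^2/N$,
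\begin{equation}\label{eq:choice}
r^2/a\le1600E,\qquad\chi(a)\le E.
\end{equation}
If also $E\ge\sigma r/\sqrt d$, then $a\sigma^2/d\le E$. Now consider
\begin{equation}\label{eq:game}
\sum_c\pi_c\big[r_c^2/a_c+\chi(a_c)+a_c\sigma^2/d\big].
\end{equation}
This function is affine in $(r_c^2)$, which ranges over the compact convex set of~\eqref{eq:Psi}. It is convex and continuous in $(a_c)$, where $a_c\in(0,\alpha_{\max}]$. By Sion's theorem~\cite{sion}, the maximum over the first variable and the infimum over the second commute. By~\eqref{eq:choice}, their value is at most $1602\Psi$. We can therefore fix $(a_c)$ such that~\eqref{eq:game} is at most $\Psi':=2000\Psi$ for all feasible $(r_c)$.

Let $\cT=\{c:\pi_c/a_c\le2\Psi'U_c/R^2\}$ and $U'=\sum_{c\notin\cT}U_c$. The choice $r_c^2=R^2/\max\{1,U'\}$ outside $\cT$, with $r_c=0$ on $\cT$, is feasible. If $U'>1$, it makes~\eqref{eq:game} exceed $2\Psi'$, which is impossible. Hence $U'\le1$, and
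\[
\sum_{c\notin\cT}\pi_cR^2/a_c\le\Psi'.
\]

Let $a_V=\min\{\alpha_{\max},V^2/\varphi(V)\}$, with $a_V=0$ if $V=0$. With $r=R/K$, let $a_K=\min\{\alpha_{\max},r\sqrt N/\sigma\}$ if $\sigma<Lr\sqrt N$, and $a_K=0$ otherwise. In both cases
\[
r^2/\max\{1/L,a_K\}+\chi(a_K)\lesssim\psi(R/K).
\]
Finally, set
\begin{align*}
\alpha_c&=\max\{a_c,a_V,a_K\},\\
\Lambda&=\tfrac1{200}\min\big\{R^2/(2\Psi'),\ K^2\max\{1/L,a_K\}\big\}.
\end{align*}
Then $\tau_c\le a_c/200$ on $\cT$. The second condition in~\eqref{eq:cond} reads $8\Lambda\bar L\le KH$. If $H=K$, it follows from $\bar L\le1/\max\{1/L,a_K\}$. Otherwise $H\ge\bar s$, and it follows from $\bar L\le\sum_{c\in\cT}\pi_c/a_c\le2\Psi'K\bar s/R^2$. Since $\chi(\alpha_c)\le\chi(a_c)+\chi(a_V)+\chi(a_K)$, the expression~\eqref{eq:total} is $\lesssim\varphi(V)+\psi(R/K)+\Psi$.\hfill$\blacksquare$

\subsection*{C. Proof of the Lower Bound in Theorem~\ref{thm:1}}

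We draw the instance at random and bound the expected error of an arbitrary scheme. Two constructions do most of the work. Both allow $N=0$, in which case we put $\psi(r)=Lr^2$.

\begin{lem}\label{lem:3}
For all $K\ge0$, $s$, $d$, $N$ and $\rho>0$ there is a random instance, in a sufficiently large dimension, with the following properties. All losses are nonnegative and vanish at a common point of norm $\rho$. Every scheme has $\E f_i(\theta_i)\gtrsim\psi(\rho/(K+1))$.
\end{lem}
\begin{IEEEproof}
\textit{Geometry.} Let $T=K+1$, and let $P\ge1$ be an integer chosen below. For orthonormal $e_0,\dots,e_K$ put
\[
h_0=\frac{e_0}2,\quad h_j=\frac{e_j-e_{j-1}}2,\quad w^*=\frac\rho{\sqrt T}\sum_{j=0}^Ke_j .
\]
The Gram matrix of the family $h_j/\sqrt P$, indexed by $0\le j\le K$ and $1\le l\le P$, has norm at most one. For each of $n$ equally likely UEs we can therefore choose an orthonormal family
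\[
a^i_{j,l}=h_j/\sqrt P+z^i_{j,l},
\]
where the vectors $z^i_{j,l}$ are orthogonal to all $e_{j'}$ and to the vectors $z^{i'}_{j',l'}$ of other UEs. For $i\ne i'$,
\begin{equation}\label{eq:gram}
\ip{a^i_{j,l}}{a^{i'}_{j',l'}}=\ip{h_j}{h_{j'}}/P.
\end{equation}
This does not depend on $l,l'$, and it vanishes if $|j-j'|\ge2$. Apply one uniformly random rotation of $\mathbb R^m$ to the whole configuration. With $a^i_{j,0}=0$, define
\[
b^i_{j,l}=a^i_{j,l}-a^i_{j,l-1},\qquad X^i_{j,l}(\theta)=\ip{b^i_{j,l}}{\theta-w^*}.
\]
The offsets $\ip{b^i_{j,l}}{w^*}$ are known constants, and they vanish unless $(j,l)=(0,1)$. The map $\theta\mapsto X^i(\theta)$ is $2$-Lipschitz.

\textit{Losses.} For $\eta,\delta>0$ let $\mathrm{hub}(t)=\int_0^t\min\{Lx/8,\eta\}\,dx$, and put
\[
F_i(\theta)=\mathrm{hub}\big(\operatorname{dist}(X^i(\theta),[-\delta,\delta]^{TP})\big).
\]
This function is convex, $L/2$-smooth and $2\eta$-Lipschitz.

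We modify it so that distant queries are useless. For $b\ge\max\{\rho,80\eta/L\}$ let
\begin{align*}
B(\theta)&=4\eta\big(\sqrt{b^2+\|\theta\|^2}-2b\big),\\
J(t)&=\textstyle\int_0^{\max\{t,0\}}\min\{x/(\eta b),1\}\,dx,\\
f_i&=F_i+J(B-F_i).
\end{align*}
The map $(x,y)\mapsto x+J(y-x)$ is convex and nondecreasing in both arguments, so $f_i$ is convex. Its gradient is $(1-J')\nabla F_i+J'\nabla B$. Hence $f_i$ is $4\eta$-Lipschitz, with smoothness at most $L/2+40\eta/b\le L$. Also $f_i\ge F_i\ge0$ and $f_i(w^*)=0$. Since $F_i(\theta)\le2\eta(\|\theta\|+\rho)$, there is an $R'$, independent of $m$, such that $f_i=B-\eta b/2\ge\mathrm{hub}(\rho)$ whenever $\|\theta\|>R'$.

We use two versions. In the \emph{exact} version, $l_i=f_i$, $P=N+1$ and $\eta=L\rho$. In the \emph{blind} version, for $N\ge1$, we take $P=1$, $\eta=\sigma/(6\sqrt N)$ and $l_i=2N\zeta f_i$, where $\zeta$ is Bernoulli with mean $1/(2N)$. The gradient variance is then at most $32N\eta^2\le\sigma^2$. With probability at least $1/2$, all adaptation samples vanish, and we condition on that event. In both versions the final UE makes at most $P-1$ informative queries.

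\textit{Progress.} Choose $n$ so large that all sampled UEs are distinct with probability at least $1/2$. Condition on distinct indices and on all other randomness except the rotation. Consider an ideal run in which queries of norm at most $R'$ are answered after deleting some residuals $X^i_{j,l}$:
\begin{itemize}
\item in round $k$, those with $j\ge k$;
\item at the $t$-th informative adaptation query, those with $l>t$.
\end{itemize}
In this run, a query in round $k$ is a function of the UE's own vectors $a^i_{j,l}$ with $j\le k-1$ and of other UEs' vectors with $j\le k-2$. The $t$-th adaptation query is a function of the UE's own vectors with $l\le t-1$ and of other UEs' vectors. By orthonormality and~\eqref{eq:gram}, every deleted $b^i_{j,l}$ is orthogonal to all vectors on which the query depends.

The output depends on the UE's own vectors with $l\le P-1$ and on other UEs' vectors with $j\le K-1$. The vector $v=\sum_{j=0}^Ka^i_{j,P}$ is orthogonal to all of them, because $\sum_jh_j=e_K/2$.

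Given $k'$ of the rotated vectors, a rotated vector $a$ orthogonal to them is uniform on a sphere in their complement. If $x$ is a function of these $k'$ vectors and $\|x\|\le R'$, then $\E\ip xa^2\le R'^2\|a\|^2/(m-k')$. Neither $k'$ nor the number of pairs involved depends on $m$. For large $m$, the following therefore holds with probability at least $1/2$. Every deleted residual lies in $(-\delta,\delta)$ at its query, and either $\|\theta_i\|>R'$ or $|\ip v{\theta_i}|<\delta$. On this event the deletions do not change the loss near any query. By induction, the real and ideal runs coincide.

\textit{Final loss.} The residuals telescope: $\sum_{j,l}X^i_{j,l}(\theta_i)=\ip v{\theta_i}-\rho/(2\sqrt{TP})$. Choose $\delta=\rho/(4(TP+1)\sqrt{TP})$. If $|\ip v{\theta_i}|<\delta$, Cauchy--Schwarz shows that $X^i(\theta_i)$ has distance at least $\rho/(4TP)$ from the cube. So on the event above,
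\[
f_i(\theta_i)\ge\mathrm{hub}\Big(\frac\rho{4TP}\Big)\gtrsim\min\Big\{\frac{L\rho^2}{T^2P^2},\frac{\eta\rho}{TP}\Big\}.
\]
The two versions give the two terms of $\psi(\rho/T)$. We use the version with the larger one.
\end{IEEEproof}

\begin{lem}\label{lem:4}
Suppose that a population delivers $U$ decoded uploads in expectation. Let $M\ge1$ be an integer, $\bar U\ge\max\{U,M\}$ and $\delta^2=M/(6\bar U)$. Let $Y>0$ satisfy $8NL^2Y^2\le\delta^2\sigma^2$. There is a random quadratic instance on $\mathbb R^M$ whose minimizer satisfies $\|w^*\|^2=M\delta^2Y^2$ and $\E_i\|\nabla f_i(w^*)\|^2\le L^2Y^2$, and for which every scheme has
\[
\E f_i(\theta_i)-f(w^*)\ge L\delta^2Y^2/8 .
\]
\end{lem}
\begin{IEEEproof}
Draw independent uniform signs $\xi_1,\dots,\xi_M$. A UE has a uniform coordinate $j$ and a label $y=\pm Y$ with mean $\delta Y\xi_j$. Its loss is $\frac L2(w_j-y)^2$. Thus $w^*=\delta Y\xi$ and $f(w^*)=\frac L2Y^2(1-\delta^2)$, and the stated properties of $w^*$ follow. The sample loss is
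\[
\tfrac L2\big(w_j^2+Y^2\big)-Ly\zeta w_j/\omega,
\]
where $\zeta$ is Bernoulli with mean $\omega=\min\{1,L^2Y^2/\sigma^2\}$. Assumption~\ref{as:2} holds.

Reveal $(j,y)$ for every decoded UE. Flipping one sign $\xi_j$ changes the law of these data by a relative entropy of at most $3\delta^2U/M\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $(t-a)^2+(t+a)^2\ge2a^2$, every estimator of $\delta Y\xi_j$ has mean squared error at least $\delta^2Y^2/2$.

With probability at least $1-N\omega$, all adaptation samples have $\zeta=0$. The output is then independent of the UE's label, given $j$ and $\xi$. Losses are nonnegative and $N\omega\le\delta^2/8$, so the excess loss is at least
\[
(1-N\omega)\frac{L\delta^2Y^2}4-N\omega\frac{LY^2}2\ge\frac{L\delta^2Y^2}8 .
\]
\end{IEEEproof}

It suffices to prove each term of~\eqref{eq:main} separately. Lemma~\ref{lem:3} with $\rho=R$, used for all classes at once, gives $\psi(R/K)$. For the two parts of $\Psi$, fix a feasible $(r_c)$.

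\textit{The term $\sum_c\pi_c\varphi(r_c)$.} For $l\ge0$, merge the classes with $R2^{-l-1}<r_c\le R2^{-l}$ into a group. Let $U^{(l)}$ be the sum of their $U_c$, and let $\rho_l=R2^{-l-2}$. Classes with $r_c=0$ get the zero loss. Each nonempty group gets an independent instance on its own coordinates. Write $U=U^{(l)}$ and $\rho=\rho_l$.

Suppose first that $\sigma\le L\rho\sqrt N$, so that $\varphi(\rho)=\psi(\rho)$. Take $M=\lfloor2U\rfloor+1$ independent copies of the instance of Lemma~\ref{lem:3} with $K=0$, on separate coordinates. Each UE belongs to a uniformly random copy. With probability at least $1-U/M\ge1/2$, no decoded UE shares the copy of the final UE, and the broadcast is then independent of that copy. The expected loss is therefore $\gtrsim\varphi(\rho)$. The losses have a common zero of squared norm at most $(2U+1)\rho^2$.

Otherwise let $t=(L^2\rho^2N/\sigma^2)^{1/3}<1$. Apply Lemma~\ref{lem:4} with $M=\lfloor tU\rfloor+1$, $\bar U=M/t$ and $Y=\delta\sigma/(L\sqrt{8N})$. Then $\delta^2=t/6$, and the excess loss is at least
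\[
\frac{t^2\sigma^2}{2304LN}=\frac1{2304}\Big(\frac{L\sigma^2\rho^4}N\Big)^{1/3}\gtrsim\varphi(\rho).
\]
The minimizer has squared norm $M\rho^2/(288t)\le U\rho^2+\rho^{4/3}R^{2/3}$, where we used $\sigma\le LR\sqrt N$.

The concatenation of the minimizers has squared norm at most
\[
\sum_l\big(2U^{(l)}\rho_l^2+\rho_l^{4/3}R^{2/3}\big)\le\tfrac12R^2+\tfrac13R^2 .
\]
It is therefore a valid comparator. The bound for one group treats the other groups as internal randomness of the scheme, so the bounds add. Since $\varphi(r/4)\ge\varphi(r)/16$, we get $\Err^*\gtrsim\sum_c\pi_c\varphi(r_c)$.

\textit{The term $\sum_c\pi_c\sigma r_c/\sqrt d$.} Let $m=1$, let $\xi$ be a uniform sign, and put $g_c=\sigma r_c/(2R\sqrt d)\le LR$. Class $c$ has the loss
\[
f_c(w)=g_c\int_0^{|w-\xi R|}\min\{t/R,1\}\,dt .
\]
For $r_c>0$ its sample loss is $\zeta f_c/\omega_c$, where $\zeta$ is Bernoulli with mean $\omega_c=g_c^2/\sigma^2$. Both assumptions hold. We have $\sum_cU_cd\,\omega_c\le1/4$ and $N\omega_c\le1/4$. So, with probability at least $1/2$, all samples that could influence the output vanish. The output is then independent of $\xi$, and by convexity its expected loss is at least $g_cR/2$. Hence $\Err^*\ge\sum_c\pi_c\sigma r_c/(8\sqrt d)$.

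\textit{The term $\varphi(V)$.} Let $V>0$. If $\sigma^2<2NL^2V^2$, then $\varphi(V)\lesssim\psi(V)$. Use $2sK$ copies of the instance of Lemma~\ref{lem:3} with $K=0$ and $\rho=V$, as above. Each UE has a zero within distance $V$ of the origin. Hence $f_V^*=0$ and $\Err^*\gtrsim\psi(V)$.

Otherwise let $Y=(V\sigma^2/(2NL^2))^{1/3}\ge V$. Use the losses and samples of Lemma~\ref{lem:4}, with $M=1$ and unbiased labels. Then $N\omega=V/(2Y)$, and the expected loss is at least $(1-N\omega)LY^2/2$. Also $f_V^*\le L(Y-V)^2/2$. The difference is at least $LYV/4\gtrsim\varphi(V)$.\hfill$\blacksquare$

\subsection*{D. Proofs of Theorems~\ref{thm:2} and~\ref{thm:3}}

For the upper bound in Theorem~\ref{thm:2}, run Algorithm~\ref{alg:1} in one-step mode and omit the adaptation. Take
\[
\alpha=\frac R{(\gamma+\sigma/\sqrt d)\sqrt U}\le\frac1L,\qquad\Lambda=\frac{\min\{\alpha U,K^2/L\}}{200}.
\]
Condition~\eqref{eq:cond} holds and $S\le\alpha\gamma^2$, so~\eqref{eq:train} gives the claim.

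For the lower bound, Lemma~\ref{lem:3} with $N=0$ gives $LR^2/K^2$. Lemma~\ref{lem:4} with $N=0$, $Y=\gamma/L$, $\bar U=U$ and $M=\lfloor LR\sqrt U/\gamma\rfloor\in[1,U]$ gives $\gamma R/\sqrt U$. The one-dimensional instance with loss $f_c$ in Part~C, at $r=R/\sqrt U$, gives $\sigma R/\sqrt{dU}$. All three instances respect the heterogeneity bound.

For Theorem~\ref{thm:3}, let $w_0=0$ and $w_{k+1}=w_k-\beta G_k$. Here $G_k$ is the sum of the decoded batch gradients divided by $\bar s$, and $\beta=\min\{1/L,\mu\alpha\bar s/(2L)\}$. Write $\Delta_k=\E f(w_k)-\inf f$, $\Gamma_k=\E\,\E_i\|\nabla f_i(w_k)\|^2$ and $t=\beta\mu/2$. Smoothness and the PL condition give
\[
\Delta_{k+1}\le(1-2t)\Delta_k+\frac{L\beta^2}{2\bar s}\Big(\Gamma_k+\frac{\sigma^2}d\Big).
\]
Since $L\beta^2/\bar s\le t\alpha$,
\[
t\Big(\Delta_k-\frac\alpha2\Gamma_k-\frac{\alpha\sigma^2}{2d}\Big)\le(1-t)\Delta_k-\Delta_{k+1}.
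\]
Broadcast $w_k$, $0\le k<K$, with probability proportional to $(1-t)^{-k-1}$. With these weights the right side telescopes. Inequality~\eqref{eq:onestep} does not use convexity, so
\[
\E f_i(\theta_i)-\inf f\le\frac\Delta{e^{tK}-1}+\frac{\alpha\sigma^2}{2d}+\frac{L\alpha^2\sigma^2}{2N}.
\]
Each of the last two terms is at most $\epsilon/4$. The first is at most $\epsilon/2$ once $tK\ge\log(1+2\Delta/\epsilon)$, which gives the stated number of rounds.

For the converse, use Lemma~\ref{lem:4} with $M=1$, so that $f$ is $L$-strongly convex. With adaptation, take $Y=\delta\sigma/(L\sqrt{8N})$ and $\bar U=\sigma/(48\sqrt{2LN\epsilon})$. Without it, take $Y=\gamma/L$ and $\bar U=\gamma^2/(96L\epsilon)$. In both cases $f(0)-\inf f=8\epsilon\le\Delta$, and every scheme with $\bar sK\le\bar U$ has error at least $2\epsilon$.\hfill$\blacksquare$

\end{document}
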